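# Using One Expectation to Minimise the Leakage of an Advisor's Observation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dishonest advisor in a trust system can choose its recommendations so that they reveal as little as possible. Wang, Muller, Irissappane, Zhang and Liu studied an advisor who is honest with probability $p$ and whose observation is uniform on $n+1$ values. They showed that the observation can be hidden completely iff $p\le\frac1{n+1}$, and that lying uniformly at random minimises its information leakage when $p\ge\frac1{n+1}$. We give a short, self-contained proof of both statements. The optimality proof bounds one expectation and applies Jensen's inequality once. It evaluates no entropy and uses neither Fano's inequality nor the probability of a false report. For $\frac1{n+1}<p<1$, the argument also shows that the minimiser is unique, and it gives an optimal strategy when the uniform prior is replaced by any positive prior.

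**Categories and Subject Descriptors**

I.2.11 [**Distributed Artificial Intelligence**]: Intelligent agents

**Keywords**

Trust System; Unfair Rating; Information Leakage; Level Strategy; Jensen's Inequality

## 1. INTRODUCTION

A buyer who knows little about a seller depends on the reports of advisors, and some advisors lie. A predictable lie is still informative, because the buyer can undo it. Wang et al. [11] therefore measure an unfair rating attack by the information that the recommendation leaks, and call an attack worst-case when this leakage is smallest.

Their main result solves this problem for a single advisor who is honest with probability $p$ and whose observation is uniform on $n+1$ values. It has two parts. Zero leakage is possible exactly when $p\le\frac1{n+1}$ [11, Theorem 3]. When $p\ge\frac1{n+1}$, the *level strategy*, which picks a false report uniformly, minimises the leakage of the observation [11, Theorem 4]. The first part is linear algebra, and the work lies in the second.

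In this paper, we prove the second part by comparing two random numbers. One is the posterior probability that the buyer gives to the true observation. The other equals $p$ if the advisor is honest and $(1-p)/n$ if not. No strategy can affect the distribution of the second number, and under the level strategy the two coincide. It then suffices to see that the second divided by the first always has mean at most 1.

Section 4.2 contains the complete proof of the main result. Section 4.3 adds three supplements, on which that proof does not depend. Section 5 compares the proof with the earlier arguments.

## 2. RELATED WORK

The model and the main result are due to Wang et al. [11]. Their optimality proof expands the conditional entropy in the entries of the strategy matrix, averages these entries by Jensen's inequality, and removes the diagonal by a further estimate. Later papers extend the framework to collusion [12] and to subjective advisors [13].

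The optimality statement also follows from classical information theory. A report is false with probability at most $1-p$, so Fano's inequality [5] applies. The resulting bound is the rate-distortion function of a uniform source under Hamming distortion, which goes back to Erokhin [4]. Fano's inequality has short proofs by the chain rule [3], by $\ln x\le x-1$ [6], and by data processing [9, 7]. Citing it would only move the work elsewhere, so we do not use it.

The closest earlier argument compares the true posterior with an auxiliary one. This is the method of Gallager's proof of Fano's inequality and of the dual lower bound in rate-distortion theory [6, 2]. It also underlies minimax prediction under logarithmic loss [8, 10]. The step from "a ratio has mean at most 1" to "its logarithm has mean at most 0" is familiar from log-optimal investment [1]. We borrow both ideas. Our change is to let the auxiliary quantity depend on whether the *advisor is honest*, instead of on whether the *report is correct*. The attacker can influence the second event but not the first.

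## 3. PRELIMINARIES

We need two definitions and one inequality. We write $\log$ for the logarithm to base 2, and set $0\log0=0$. Outcomes of probability zero are left out of all expectations.

**Definition 1.** (Entropy and conditional entropy) For random variables $O,R$ with finitely many values,

$$H(O)=-\sum\nolimits_i P(O{=}i)\log P(O{=}i),$$

$$H(O|R)=-\sum\nolimits_{i,j}P(O{=}i,R{=}j)\log P(O{=}i|R{=}j).$$

**Definition 2.** (Information leakage) The leakage of $O$ given $R$ is the mutual information $H(O)-H(O|R)$.

As usual, zero leakage is the same as independence.

**Theorem 1.** (Jensen's inequality for the logarithm) If $Y>0$ takes finitely many values, then $\mathbf E\log Y\le\log\mathbf EY$, with equality iff $Y$ is constant.

**Proof** Take expectations in $\ln(Y/\mathbf EY)\le Y/\mathbf EY-1$, which is strict unless $Y=\mathbf EY$. □

## 4. THE WORST CASE: COMPARING POSTERIOR AND HONESTY

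We first recall the model of [11], and then prove the main result.

### 4.1 Recommendation Model

An advisor has had $n\ge1$ interactions with a seller. Its observation $O$ is the number of successes, and is uniform on $\{0,\dots,n\}$. Its recommendation $R$ lies in the same set.

Independently of $O$, the advisor is honest with probability $p$, and then $R=O$. A dishonest advisor who observes $i$ reports $j$ with probability $a_{i,j}$. A *strategy* is any non-negative matrix $(a_{i,j})$ whose rows sum to 1. Thus

$$w_{i,j}:=P(R{=}j|O{=}i)=p\,\delta_{i,j}+(1-p)\,a_{i,j},\tag{1}$$

where $\delta_{i,j}$ is 1 for $i=j$ and 0 otherwise.

This is the *extended* model of [11], in which a dishonest advisor may tell the truth. The *naive* model adds the restriction $a_{j,j}=0$ for all $j$.

### 4.2 Hiding the Observation

We begin with the case in which the buyer learns nothing.

**Theorem 2.** ([11, Theorem 3]) $R$ is independent of $O$ iff $p\le\frac1{n+1}$ and $a_{i,j}=\frac p{1-p}+a_{j,j}$ for all $i\ne j$. Such a strategy exists for every $p\le\frac1{n+1}$.

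**Proof** Independence means that $w_{i,j}=w_{j,j}$ for all $i,j$. This forces $1=\sum_jw_{0,j}=\sum_jw_{j,j}\ge(n+1)p$. For $p\le\frac1{n+1}$, dividing $w_{i,j}=w_{j,j}$ by $1-p$ shows that it is equivalent to the stated equation. The strategy $a_{i,j}=(\frac1{n+1}-p\,\delta_{i,j})/(1-p)$ satisfies that equation. □

In the naive model, the equation reads $a_{i,j}=\frac p{1-p}$. Since rows sum to 1, it holds iff $a_{i,j}=\frac1n$ for $i\neq j$ and $p=\frac1{n+1}$. This is [11, Theorem 2].

Above the threshold, some leakage is unavoidable, and we look for the least.

**Definition 3.** (Level strategy [11]) The level strategy has $a_{j,j}=0$ for all $j$, and $a_{i,j}=\frac1n$ for all $i\ne j$.

**Theorem 3.** ([11, Theorem 4]) If $p\ge\frac1{n+1}$, then no strategy leaks less information about $O$ than the level strategy.

**Proof** Put $q=\frac{1-p}n$, so that $q\le p$ and $p+nq=1$. For any strategy, define two random variables, both positive with probability 1:

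$$X=P(O{=}i|R{=}j)\ \text{ when }(O,R)=(i,j),\qquad Z=\begin{cases}p&\text{if the advisor is honest,}\\ q&\text{otherwise.}\end{cases}$$

We always have $Z\le p$, and $Z=q$ whenever $O\ne R$. Summing over the pairs $(i,j)$ of positive probability,

$$\mathbf E\,\frac ZX=\sum\nolimits_jP(R{=}j)\sum\nolimits_i\mathbf E(Z\,|\,O{=}i,R{=}j)\le p+nq=1.\tag{2}$$

Jensen's inequality gives $\mathbf E\log(Z/X)\le0$, that is,

$$-H(O|R)=\mathbf E\log X\ge\mathbf E\log Z.\tag{3}$$

Neither $\mathbf E\log Z$ nor $H(O)$ depends on the strategy, so it remains to see that $X=Z$ under the level strategy. There, $w$ has $p$ on the diagonal and $q$ elsewhere. Its columns sum to 1 and $O$ is uniform, so $P(O{=}i|R{=}j)=w_{i,j}$. Since $R=O$ exactly when the advisor is honest, $X=Z$. □

This completes the proof of the main result, including the endpoints $p=\frac1{n+1}$ and $p=1$. The level strategy belongs to the naive model, so it is optimal there too. The value of the minimum was not needed, but it can be read off from (3):

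$$H(O)+\mathbf E\log Z=\log(n+1)+p\log p+(1-p)\log\tfrac{1-p}n.$$

### 4.3 Uniqueness, Integrity and Other Priors

The equality case of the proof identifies the minimiser.

**Theorem 4.** If $\frac1{n+1}<p<1$, then the level strategy is the only strategy that minimises the leakage of $O$.

**Proof** By (2) and Theorem 1, equality in (3) forces $X=Z$ with probability 1. The event $O=R=j$ can occur with an honest advisor, so $P(O{=}j|R{=}j)=p$. As $q\ne p$, it cannot occur with a dishonest one. Hence $a_{j,j}=0$ and $w_{j,j}=p$.

Bayes' rule, $P(O{=}i|R{=}j)=w_{i,j}/\sum_kw_{k,j}$, applied with $i=j$, now shows that every column of $w$ sums to 1. So $X=Z$ gives $(1-p)a_{i,j}=q$ for each non-zero $a_{i,j}$. The $n$ off-diagonal entries of a row thus lie in $\{0,\frac1n\}$ and sum to 1, so all equal $\frac1n$. □

The buyer is ultimately interested in the seller's integrity $T$. In [11], $T$ is uniform on $[0,1]$, $O$ is binomial with parameters $(n,T)$, and $R$ depends on $T$ only through $O$. The next statement shows that the threshold of Theorem 2 also governs $T$. One direction of its proof in [11] uses conditional independence of $O$ and $R$ given $T$. This is not a general property of the model (it fails for $p=1$), so we argue directly.

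**Theorem 5.** ([11, Theorem 5]) $R$ is independent of $T$ iff $R$ is independent of $O$.

**Proof** We have $P(R{=}j|T{=}t)=\sum_iw_{i,j}\,b_i(t)$, where $b_i(t)=\binom nit^i(1-t)^{n-i}$. The $b_i$ sum to 1. They are linearly independent, because $b_i$ vanishes to order exactly $i$ at 0. Hence the sum is constant in $t$ iff $w_{i,j}$ is constant in $i$. □

Finally, we drop the uniform prior. The attacker should then draw its report from one fixed distribution, conditioned on the report being false.

**Theorem 6.** Let $P(O{=}i)=\pi_i>0$ for all $i$, and let $\frac1{n+1}<p<1$. There is a positive probability vector $r$ such that the strategy $a_{i,i}=0$, $a_{i,j}=r_j/(1-r_i)$ for $j\ne i$, minimises the leakage of $O$.

**Proof** Take $c\ge0$ and $v_0,\dots,v_n>0$ with $c+\sum_iv_i=1$. Let $Z=v_O+c$ if the advisor is honest, and $Z=v_O$ otherwise. Then (2) holds with $c+\sum_iv_i$ in place of $p+nq$, and (3) follows. The distribution of $Z$ does not depend on the strategy, so again it suffices to achieve $X=Z$.

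Choose $(c,v)$ to maximise $\sum_i\pi_i\big(p\ln(v_i+c)+(1-p)\ln v_i\big)$. A maximum exists, since this sum tends to $-\infty$ when some $v_i\to0$. Put $r_i=p\pi_i/(v_i+c)$. The first-order conditions give a number $\lambda$ with

$$r_i+\frac{(1-p)\pi_i}{v_i}=\lambda\ \text{ for all }i,\qquad\sum\nolimits_ir_i\le\lambda,$$

where the last relation is an equality if $c>0$. Multiplying these by $v_i$ and by $c$ respectively, and adding, gives $\lambda=1$. If $c=0$, then $v_i=\pi_i$ and $r_i=p$, so $(n+1)p\le1$, which is excluded. Hence $c>0$ and $\sum_ir_i=1$.

Since $1-r_i=(1-p)\pi_i/v_i$, the stated strategy has $P(O{=}i,R{=}j)=r_j(v_i+c\,\delta_{i,j})$. Thus $P(R{=}j)=r_j$ and $P(O{=}i|R{=}j)=v_i+c\,\delta_{i,j}$. As $R=O$ exactly when the advisor is honest, $X=Z$. □

## 5. SIMPLICITY ANALYSIS

We compare the proof of Theorem 3 with the original proof and with the two shortest classical routes known to us. The proofs of any tools they use are counted as part of the argument. Let $e=P(R\ne O)$.

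**The original proof** [11] works with a double sum in the $a_{i,j}$ and the column sums of $w$. It bounds the off-diagonal and diagonal parts by Jensen's inequality, minimises the resulting non-linear expression over the diagonal entries, and substitutes the level strategy to match the bound.

**The Fano route** reads

$$H(O|R)\le\varphi(e)\le\varphi(1-p),\qquad\varphi(x)=-(1-x)\log(1-x)-x\log\tfrac xn.$$

It needs two non-linear estimates: Fano's inequality, and the monotonicity of $\varphi$ on $[0,\frac n{n+1}]$. It also needs the bound $e\le1-p$ and the conditional entropy under the level strategy. The monotonicity step is there because a dishonest advisor may tell the truth, so that $e$ varies with the strategy.

**The dual route** specialises the rate-distortion bound [2, 6]. Gibbs' inequality, applied to the auxiliary posterior with $p$ on the diagonal and $q$ elsewhere, gives

$$H(O|R)\le-(1-e)\log p-e\log q\le-p\log p-(1-p)\log q.$$

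This needs only one non-linear estimate. However, its first bound still depends on the strategy. One must express that bound through $e$, maximise it over $e\le1-p$, and match the result with the level strategy.

**The present proof** consists of (2) and (3), which together are the size of the usual proof of Gibbs' inequality alone. The hypothesis $p\ge\frac1{n+1}$ is used inside (2), as the pointwise bound $Z\le p$. The first entropy bound obtained is therefore already independent of the strategy, and sharpness is the identity $X=Z$.

| Argument | Non-linear estimates | Optimisation left after the first bound | Sharpness shown by |
|---|---|---|---|
| Original | at least two | non-linear, in the $a_{j,j}$ | matching formulas |
| Fano route | at least two | non-linear, in $e$ | matching formulas |
| Dual route | one | linear, in $e$ | matching formulas |
| Theorem 3 | one | none | $X=Z$ |

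The saving is largest against the first two arguments. Against the dual route it is more modest: the analytic ingredient is the same, and what disappears is the stage involving $e$.

## 6. CONCLUSION AND FUTURE WORK

We reproved, at full strength, the result of Wang et al. on hiding a uniform observation of a single advisor. The threshold $\frac1{n+1}$ comes from summing one row of a matrix. For $p\ge\frac1{n+1}$, the optimality of the level strategy comes from $\mathbf E(Z/X)\le1$, where $Z$ depends only on whether the advisor is honest.

We have not treated the minimal leakage of the integrity $T$ above the threshold, where the level strategy need not be optimal [11, Theorem 6]. It would be interesting to find an explicit comparison variable for that problem, and for colluding advisors.
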